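\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\runningtitle}[1]{\medskip\noindent\textbf{\boldmath #1:}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\sm}{\setminus}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mstbl}{\textnormal{\textsc{MaxSubtreesBL}}}
\newcommand{\wstbl}{\textnormal{\textsc{MaxWeightSubtreesBL}}}

\title{Multicast Communications in Capacitated Tree Networks:\\
From $M$ to $M/4+o(M)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multicast request in a tree network occupies a subtree, and every vertex and edge of the network can serve a limited number of requests.
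Emek, Kutten, Shalom and Zaks showed that a greedy algorithm approximates the largest number of requests that can be served together within a factor of $M$, where $M$ bounds the number of non-root leaves of a request.

We lower the leading constant from $1$ to $1/4$, for arbitrary capacities and even when the requests have weights.
For every fixed $\varepsilon\in(0,1)$ we give a deterministic polynomial-time algorithm with approximation ratio $(1/4+\varepsilon)M+O(\varepsilon^{-7})$, where $M$ is part of the input.
For every fixed $M$ we obtain the ratio $M/4+O(M^{6/7})$ in polynomial time.
By the known hardness of set packing, the constant $1/4$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, already for unit weights.
The improvement is asymptotic: the hidden constants are large, and we do not improve on the greedy algorithm for small $M$.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}

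\runningtitle{Motivation}
In a network whose topology is a tree, a transmission from one station to several others has only one possible route, namely the subtree that spans the participants.
Stations and links can carry only so many transmissions at once, and these limits differ from place to place.
The operator therefore has to decide which requests to admit.
The goal may be to admit as many as possible or, when requests have different values, to collect as much value as possible.

\runningtitle{Subtrees and set packing}
The difficulty of this problem is governed by the number of receivers of a request.
Root the network, and let $M$ be the largest number of leaves of a request, not counting its highest vertex.
If the network is a star with links of capacity one and an unconstrained center, a request is just a set of at most $M$ links, and we get the $M$-set packing problem.
In a general tree, a request with few leaves may still be subject to any number of capacity constraints.
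This paper shows that these additional constraints do not change the leading term of the best approximation ratio.

\subsection{Related Work and Our Contribution}

\runningtitle{Homogeneous capacities}
When all capacities equal $k$, the problem amounts to finding a largest $k$-colorable induced subgraph of a chordal graph.
This is NP-hard \cite{YG87}, and, as observed in \cite{EKSZ}, the method of Wan and Liu \cite{WL98} approximates it within $e/(e-1)$.

\runningtitle{Heterogeneous capacities}
For paths in an edge-capacitated tree, Garg, Vazirani and Yannakakis \cite{GVY97} gave a $2$-approximation for unit weights.
For general weights, Chekuri, Mydlarz and Shepherd \cite{CMS07} gave a $4$-approximation, and Harb \cite{Harb26} recently obtained $5/2$.
The ratio tends to $1$ as the smallest capacity grows \cite{KPP14}.

Emek, Kutten, Shalom and Zaks \cite{EKSZ} studied subtrees, with capacities on both vertices and edges.
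Their main theorem is that the bottom-up greedy algorithm has ratio exactly $M$ for unit weights.
They left the weighted case as an open problem.
We know of no previous algorithm whose ratio is $cM+o(M)$ with $c<1$, even for unit weights.

\runningtitle{Set packing}
For unweighted $k$-set packing, local search achieves $k/2+\varepsilon$ \cite{HS89} and $(k+1)/3+\varepsilon$ \cite{Cygan13}.
Very recently, Hajiaghayi and Mittal \cite{HM26} and Hu, Ma, Wu, Zhang and Chen \cite{HMWZC26} showed that the optimal ratio is $(1/4+o(1))k$, with or without weights, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
The former paper extends this to $k$-matchoids and to matroid $k$-parity.
In all these systems, an element can be inserted into a solution by removing at most $k$ others.
Subtrees have no such property, even for $M=1$, because one long path can block any number of disjoint short ones.
So these algorithms do not apply directly to our problem.

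\runningtitle{Our contributions}
We consider arbitrary capacities and arbitrary non-negative weights.
For every fixed $\varepsilon\in(0,1)$ we give a deterministic polynomial-time algorithm with ratio
\[
(1/4+\varepsilon)M+O(\varepsilon^{-7}).
\]
The degree of its running time depends on $\varepsilon$ but not on $M$.
If $M$ is fixed, a suitable choice of $\varepsilon$ gives the ratio $M/4+O(M^{6/7})$ (Theorem~\ref{thm:main}).
Both bounds remain true when requests come with multiplicities written in binary (Theorem~\ref{thm:compact}).
Together with the hardness inherited from set packing (Theorem~\ref{thm:hard}), this shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in polynomial time is $(1/4+o(1))M$ as $M\to\infty$, with or without weights.

We have not optimized the constants, and the explicit bound that we prove falls below $M$ only for values of $M$ above $10^{17}$.
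For unit weights one can also run the greedy algorithm and keep the better solution, so that the ratio never exceeds $M$.

\runningtitle{Techniques and their sources}
We treat capacities equal to one and larger capacities in different ways.
A local-ratio argument, in the style of \cite{BBFNS01}, first reduces the problem to instances in which each request meets at most $M$ constraints of capacity one.
These constraints form a set packing instance.
For them we follow the scheme of Hajiaghayi and Mittal \cite{HM26}.
The quadratic potential, the search through a sequence of small packings, and the use of round-or-cut \cite{CFLP00} for set packing come from their paper.
We use a variant with square roots of the weights, suggested by the effective weights of \cite{HMWZC26}.
As in that paper, the size of the small packings is independent of $M$.
We prove everything that we need about this variant.

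The main new point is that all the remaining constraints, however many there are, can be enforced during the same process at a lower-order cost.
We replace them by a number of \emph{tests} per request that does not depend on the size of the network.
For large capacities the tests are built from the fractional solution, by an argument related to the binning of \cite{CMS07}.
We then control the tests by an exponential penalty, a standard device \cite{Rag88,AAP93}, and make each small packing pay for the penalty that it causes.
That capacities of two or more are much cheaper than unit capacities is known for column-sparse packing programs \cite{BKNS12}.
The matchoid algorithm of \cite{HM26} also separates pairwise conflicts from other dependencies, which it repairs by a different method.

\runningtitle{Paper structure}
Section~\ref{sec:prelim} contains the definitions and the hardness bound.
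Section~\ref{sec:alg} develops the algorithm and its analysis.
Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\runningtitle{Sets and vectors}
For a vector $z$ and a set $S$ of indices we write $z(S)=\sum_{a\in S}z_a$.
The inner product of $w$ and $z$ is $w\cdot z$.
Logarithms are to base $2$.

\runningtitle{Trees and subtrees}
The network is a rooted tree $T$, and $\TT$ is a family of $n$ subtrees of $T$, called \emph{requests}.
Different requests may occupy the same subtree.
The \emph{root} of a request is its vertex closest to the root of $T$.
Throughout, $M\ge1$ is an integer such that every request has at most $M$ leaves other than its root.

\runningtitle{Problem Statement}
\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\textsc{Maximum Weight Subtrees with Bounded Load} (\wstbl)\\
\textbf{Input:} A rooted tree $T$, requests $\TT$ with rational weights $w_a\ge0$, and an integer capacity $k_o\ge0$ for each vertex and each edge $o$ of $T$.\\
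\textbf{Output:} A set $U\subseteq\TT$ of maximum weight that is \emph{feasible}, meaning that each $o$ belongs to at most $k_o$ requests of $U$.
\end{minipage}}
\end{center}
The optimal weight is denoted by $\opt$.
The case of unit weights is the problem {\mstbl} of \cite{EKSZ}.

\runningtitle{Normal form}
Subdivide each edge by a new vertex that takes over the capacity of the edge.
Delete the requests that have weight zero or contain a vertex of capacity zero, raise the zero capacities to one, and scale the weights to integers.
Our algorithms may thus assume that only vertices have capacities, and that all capacities and weights are positive integers.
In particular, every single request is feasible.

A \emph{unit vertex} is a vertex of capacity one.
An \emph{end} of a request is a vertex of the request that has no child in the request.
Every request has at most $M$ ends.
A \emph{fractional solution} is a vector $x$ with
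\begin{equation}\label{eq:lp}
0\le x_a\le1\quad(a\in\TT),\qquad \sum_{a\ni v}x_a\le k_v\quad(v\in V(T)).
\end{equation}
A \emph{cut} for $x$ is a linear inequality that is violated by $x$ and satisfied by the incidence vector of every feasible set.

\runningtitle{The ellipsoid method}
We use the central-cut ellipsoid method in the following form \cite[Theorem~3.2.1]{GLS88}.
Given $n$ and a rational $\nu>0$, the method queries a sequence of points $x\in\mathbb{Q}^n$, and each query is answered by a nonzero rational vector $d$.
The number of queries and their encoding lengths are polynomial in $n$ and the encoding length of $\nu$.
The running time is polynomial in these quantities and the lengths of the answers.
If $Z\subseteq[0,1]^n$ is a closed convex set, and every query $x$ and its answer $d$ satisfy $d\cdot z\le d\cdot x$ for all $z\in Z$, then the volume of $Z$ is at most $\nu$.

\runningtitle{Hardness}
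The following bound combines the reduction to stars of \cite{EKSZ} with a theorem of \cite{HM26}; see also \cite{HMWZC26}.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
For every $\varepsilon>0$ and every sufficiently large fixed $M$, no polynomial-time algorithm approximates {\mstbl} within $(1/4-\varepsilon)M$.
This holds for stars in which only the center has capacity larger than one.
\end{theorem}
\begin{proof}
By \cite[Theorem~1.5]{HM26}, for every $\delta>0$ and every sufficiently large $M$, it is NP-hard under randomized reductions to approximate unweighted $M$-dimensional matching, and hence $M$-set packing, within $M/(4+\delta)$.
Given $n$ sets of size $M$, build a star with one leaf for each element, and root it at its center.
Give the center capacity $n$ and everything else capacity one.
Represent each set by the substar that consists of the center and the leaves of its elements.
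The feasible sets of requests are exactly the packings.
\end{proof}

\section{Maximum Weight of Subtrees with Bounded Load}\label{sec:alg}

We first bound the number of unit vertices in a request.
We then give a procedure that receives a fractional solution $x$ and returns either a feasible set of weight almost $4(w\cdot x)/M$ or a cut for $x$.
The ellipsoid method turns this procedure into an approximation algorithm.

\runningtitle{Bounding the number of unit vertices}
An instance in normal form is \emph{plain} if every request has at most $M$ ends and contains at most $M$ unit vertices.

\begin{lemma}\label{lem:plain}
A polynomial-time $\alpha$-approximation for plain instances yields a polynomial-time $(\alpha+1)$-approximation for all instances with the same $M$.
\end{lemma}
\begin{proof}
Add a unit vertex above the root of $T$.
The \emph{head} of a request is the lowest unit vertex that is a proper ancestor of its root.
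The \emph{truncation} of a request is obtained by deleting from it all proper descendants of its unit vertices.
A truncation has at most $M$ ends, and each of its unit vertices is an end.

We claim that a set of requests with a common head $v$ is feasible if and only if their truncations are feasible.
One direction is clear.
For the other, suppose that the truncations are feasible, and let $z$ be a proper descendant of $v$.
If no unit vertex lies strictly between $v$ and $z$, truncation does not change the load of $z$.
Otherwise, let $v'$ be the highest such vertex.
A request with head $v$ that contains $z$ must contain $v'$, and so does its truncation.
Hence the load of $z$ is at most one.

Process the unit vertices bottom-up.
At a unit vertex $v$, give each request $a$ with head $v$ the reduced weight
\[
w'_a=w_a-\sum_{v'\in a,\ k_{v'}=1}y_{v'} .
\]
The vertices in this sum are proper descendants of $v$, so their values $y_{v'}$ have already been defined.
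The truncations of the requests with head $v$ and $w'_a>0$ form a plain instance with weights $w'$.
Let $U_v$ be the set of requests chosen by the $\alpha$-approximation on this instance, and put $y_v=w'(U_v)\ge0$.

Now start with $U=\emptyset$ and process the unit vertices top-down.
At $v$, add $U_v$ to $U$ unless some request of $U$ contains $v$.
The requests of $U_v$ lie strictly below $v$.
A request added earlier that contains a vertex strictly below $v$ also contains $v$, since otherwise its head would be $v$ or a descendant of $v$.
So whenever $U_v$ is added, its requests are vertex-disjoint from those already in $U$, and $U$ stays feasible.

For each unit vertex $v$, either $U_v$ was added or $v$ belongs to a request of $U$.
Therefore
\[
w(U)=\sum_{v:\ U_v\text{ added}}y_v+\sum_{a\in U}\ \sum_{v\in a,\ k_v=1}y_v\ \ge\ \sum_v y_v .
\]
Let $O$ be an optimal solution.
Its requests with head $v$ have total reduced weight at most $\alpha y_v$, and each unit vertex belongs to at most one request of $O$.
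Hence $w(O)\le\alpha\sum_vy_v+\sum_vy_v\le(\alpha+1)w(U)$.
\end{proof}

\runningtitle{Setting and parameters}
From here through Lemma~\ref{lem:round} we fix a plain instance, a rational fractional solution $x$, and an integer $t\ge32$ that controls the accuracy.
We assume that $w_a=s_a^2$ for given positive rationals $s_a$, and that
\begin{equation}\label{eq:M}
M=t^2m\quad\text{for an integer } m\ge2\cdot10^7\,t^5 .
\end{equation}
Both assumptions are removed in the proof of Theorem~\ref{thm:main}.
The weights need not be integers in this part.
Put
\[
\ell=tm,\qquad \gamma=m/200,\qquad K=\text{the least power of two that is at least }Mt^{2t}.
\]

Two requests \emph{conflict} if they share a unit vertex.
A set of requests is \emph{independent} if no two of its members conflict.
Let $N[a]$ consist of $a$ and the requests that conflict with $a$, and let $N[P]=\bigcup_{a\in P}N[a]$.
Either $N[a]=\set{a}$, or every member of $N[a]$ contains one of the at most $M$ unit vertices of $a$.
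Consequently,
\begin{equation}\label{eq:claw}
x(N[a])\le M,\qquad\text{and}\qquad\abs{O\cap N[a]}\le M\ \text{ for every feasible set }O.
\end{equation}

\runningtitle{Replacing the larger capacities by tests}
A \emph{test} is a triple $\tau=(a_\tau,B_\tau,q_\tau)$, where $a_\tau$ is a request called the \emph{owner}, $B_\tau\subseteq\TT\sm\set{a_\tau}$, and $q_\tau$ is an integer called the \emph{threshold}.
A request $a$ \emph{fails} in a set $A$ if $\abs{A\cap B_\tau}\ge q_\tau$ for some test $\tau$ owned by $a$.

\begin{lemma}\label{lem:tests}
One can construct in polynomial time a family of tests with thresholds in $\set{2,4,8,\dots,K}$ that has the following properties.
\begin{enumerate}
\item Each request owns at most $M$ tests of each threshold.
\item Each test $\tau$ satisfies $x(B_\tau)\le5q_\tau$, and $\abs{O\cap B_\tau}\le2q_\tau$ for every feasible set $O$ with $\abs{O}\le K$.
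\item If no member of a set $U$ fails in $U$, then $U$ respects all capacities that are at least two.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition the vertices of each request into downward paths, called \emph{chains}, by joining each vertex that is not an end to one of its children in the request.
A request has one chain for each end, so at most $M$ chains.
The \emph{mass} of a chain of $a$ is $x_a$.
Note that the chains through any one vertex belong to distinct requests.

We fix two linear orders on the set of all chains, breaking ties arbitrarily.
The words \emph{earlier} and \emph{later} refer to the order by non-decreasing depth of the top vertex.
The words \emph{left}, \emph{right} and \emph{between} refer to the order by the position of the bottom vertex in a preorder traversal of $T$.

Each chain $C$ of a request $a$ gives rise to the following tests, all owned by $a$.
\begin{itemize}
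\item Let $q\in\set{2,4,\dots,K/2}$.
If $C$ has a vertex with capacity in $[q,2q)$, take the highest one.
Create a test with threshold $q$ whose set consists of the requests other than $a$ that contain this vertex.
\item Consider only the chains that are earlier than $C$.
Such a chain $D$ is in the \emph{window} of $C$ if those of them that lie strictly between $C$ and $D$ have total mass at most $2K$.
Create a test with threshold $K$ whose set consists of the requests other than $a$ that have a chain in the window.
\end{itemize}

Property 1 is immediate.
For a test of the first kind, Property 2 follows from the capacity constraint of the chosen vertex.
For a test of the second kind, the window has mass at most $2K+1$ on each side of $C$, as one sees by looking at its farthest chain on that side.
Hence $x(B_\tau)\le4K+2\le5K$, and the bound on $\abs{O\cap B_\tau}$ follows from $\abs{O}\le K$.

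For Property 3, suppose that more than $k_v\ge2$ requests of $U$ contain a vertex $v$.
We find a member of $U$ that fails in $U$.

\begin{itemize}
\item{$k_v<K$:}
Let $q$ be the power of two with $q\le k_v<2q$.
Among the chains through $v$ of the requests of $U$, let $C$ be the latest.
There are at least $q$ others, and each of them contains the whole path from $v$ up to the top of $C$.
The highest vertex of $C$ with capacity in $[q,2q)$ lies on this path.
So the request of $C$ fails.

\item{$k_v\ge K$:}
Let $j=\lfloor k_v/K\rfloor$, so that $jK\le k_v<2jK$.
List from left to right all chains through $v$, whether or not their requests are in $U$.
Put a chain in bin $i$ if the total mass of its predecessors in this list lies in $[2iK,2(i+1)K)$.
The list has total mass at most $k_v$, so at most $j$ bins are used.
Some bin therefore contains $K+1$ chains of requests of $U$.
Let $C$ be the latest of these, and let $D$ be any other.

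Consider a chain $D'$ that is earlier than $C$ and lies strictly between $C$ and $D$.
Its bottom vertex is in the subtree of $T$ rooted at $v$, because this subtree is an interval of the preorder.
Its top vertex is no deeper than the top of $C$, and hence no deeper than $v$.
Thus $D'$ contains $v$ and appears in the list.
Since $C$ and $D$ share a bin, these chains $D'$ have total mass less than $2K$.
So $D$ is in the window of $C$.
This holds for $K$ chains $D$, and the request of $C$ fails.\qedhere
\end{itemize}
\end{proof}

\runningtitle{The penalty}
For a set $A$ of requests define
\[
f_\tau(A)=\Bigl(1+\frac{2\gamma}{q_\tau}\Bigr)^{\abs{A\cap B_\tau}-q_\tau},\qquad
R_a(A)=\sum_{\tau:\ a_\tau=a}f_\tau(A),\qquad
\mu_a(A)=w_a\Bigl(\frac{x_a}{\gamma}+\mathbf{1}_{a\in A}\Bigr).
\]
The \emph{penalty} of $A$ is
\[
\Psi(A)=\sum_{a\in\TT}\mu_a(A)R_a(A).
\]
The two terms of $\mu_a$ protect, respectively, the requests that may be chosen later and those already chosen.
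For $Q\subseteq\TT\sm A$ put $\Delta_A(Q)=\Psi(A\cup Q)-\Psi(A)\ge0$, and write $\Delta_A(b)$ for $\Delta_A(\set{b})$.

\begin{lemma}\label{lem:penalty}
The following statements hold for every $A\subseteq\TT$.
\begin{enumerate}
\item $\Psi(\emptyset)\le (w\cdot x)/(tM)$.
\item The members of $A$ that fail in $A$ have total weight at most $\Psi(A)$.
\item If $A\subseteq A'$ and $b\notin A'$, then $\Delta_A(b)\le\Delta_{A'}(b)$.
Moreover, $\sum_{b\notin A}x_b\Delta_A(b)\le11\gamma\,\Psi(A)$.
\item Let $O$ be a feasible set disjoint from $A$ with $\abs{O}\le K$, and let $0\le\pi_b\le1/m$ for $b\in O$.
There is a random set $Q\subseteq O$, always of size at most $\lceil\abs{O}/m\rceil$, such that $\Pr[b\in Q]=\pi_b$ for all $b\in O$ and
\[
\E\,\Delta_A(Q)\le2\sum_{b\in O}\pi_b\Delta_A(b).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. The quantity $(1+2\gamma/q)^q$ increases with $q$.
It is at least $\gamma^2$ for $q=2$ and at least $\gamma^4/16$ for $q\ge4$.
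By \eqref{eq:M},
\[
\log K\le1+\log m+(2t+2)\log t\le m\le\gamma^2/16 .
\]
Lemma~\ref{lem:tests}(1) now gives $R_a(\emptyset)\le M(\gamma^{-2}+16\gamma^{-4}\log K)\le2M/\gamma^2$.
Hence
\[
\Psi(\emptyset)\le\frac{2M}{\gamma^3}\,(w\cdot x)=\frac{1.6\cdot10^7\,t^5}{m}\cdot\frac{w\cdot x}{tM}\le\frac{w\cdot x}{tM}.
\]

2. If $a\in A$ fails in $A$, then $R_a(A)\ge1$ and $\mu_a(A)\ge w_a$.

3. No request belongs to the set of one of its own tests.
Therefore, for $b\notin A$,
\begin{equation}\label{eq:delta}
\Delta_A(b)=w_bR_b(A)+\sum_{\tau:\ b\in B_\tau}\frac{2\gamma}{q_\tau}\,\mu_{a_\tau}(A)f_\tau(A).
\end{equation}
Every term is non-decreasing in $A$.
Multiply \eqref{eq:delta} by $x_b$ and sum over $b\notin A$.
The first terms contribute at most $\gamma\Psi(A)$, since $w_bx_b\le\gamma\mu_b(A)$.
The others contribute at most $10\gamma\Psi(A)$, since $x(B_\tau)\le5q_\tau$.

4. Split $O$ into $\lceil\abs{O}/m\rceil$ groups of size at most $m$.
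From each group, independently, choose at most one request, choosing $b$ with probability $\pi_b$.
Let $Q$ be the set of chosen requests.
For a test $\tau$ put $\theta_\tau=(2\gamma/q_\tau)\,\pi(O\cap B_\tau)$.
By Lemma~\ref{lem:tests}(2), $\theta_\tau\le4\gamma/m=1/50$.
Taking a product over the groups $G$, we get
\[
\E f_\tau(A\cup Q)=f_\tau(A)\prod_G\Bigl(1+\frac{2\gamma}{q_\tau}\pi(G\cap B_\tau)\Bigr)\le e^{\theta_\tau}f_\tau(A)\le(1+2\theta_\tau)f_\tau(A).
\]
If we condition on the event $a_\tau\in Q$, the factor of the group of $a_\tau$ becomes $1$ and the other factors are unchanged.
So the conditional expectation is also at most $(1+2\theta_\tau)f_\tau(A)\le2f_\tau(A)$.
Now
\[
\Delta_A(Q)=\sum_{b\in Q}w_bR_b(A\cup Q)+\sum_\tau\mu_{a_\tau}(A)\bigl(f_\tau(A\cup Q)-f_\tau(A)\bigr).
\]
Its expectation is at most $2\sum_{b\in O}\pi_bw_bR_b(A)+2\sum_\tau\theta_\tau\mu_{a_\tau}(A)f_\tau(A)$.
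By \eqref{eq:delta}, this equals $2\sum_{b\in O}\pi_b\Delta_A(b)$.
\end{proof}

\runningtitle{The potential}
Conflicts are accounted for by a weighted form of the potential of \cite{HM26}.
Let $X=\set{a:x_a>0}$.
For a vector $u\ge0$ that vanishes outside $X$, put
\[
\Phi(u)=\sum_{a\in X}\Bigl(2s_au_a-u_a\,u(N[a])-\frac{\ell u_a^2}{x_a}\Bigr).
\]
For $a\in X$ put
\[
r_a=\frac{\ell u_a}{x_a},\qquad g_a=s_a-u(N[a])-r_a .
\]
Then $\partial\Phi/\partial u_a=2g_a$.
For $S\subseteq X$, let $\loss(S)$ be the amount by which $\Phi$ decreases when the coordinates in $S$ are set to zero.

\begin{lemma}\label{lem:potential}
The potential has the following properties.
\begin{enumerate}
\item If $u_a=s_ax_a/(M+\ell)$ for all $a$, then $\Phi(u)\ge(w\cdot x)/(M+\ell)$.
\item For every $u$ and every $S\subseteq X$, $\loss(S)=\sum_{a\in S}u_a\bigl(g_a+s_a-u(N[a]\sm S)\bigr)$.
\item For every $u$ and every $a\in X$, $\loss(\set{a})\le w_ax_a/\ell$.
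If $u(N[a])\ge s_a$, then $\loss(\set{a})\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By $s_as_b\le(w_a+w_b)/2$, the symmetry of conflicts, and \eqref{eq:claw},
\[
\sum_a\sum_{b\in N[a]}s_as_bx_ax_b\le\sum_aw_ax_a\,x(N[a])\le M(w\cdot x).
\]
Hence $\Phi(u)\ge\bigl(\frac{2}{M+\ell}-\frac{M+\ell}{(M+\ell)^2}\bigr)(w\cdot x)=(w\cdot x)/(M+\ell)$.

2. The terms of $\Phi$ that involve a coordinate in $S$ add up to
\[
\sum_{a\in S}u_a\bigl(2s_a-u(N[a]\cap S)-2u(N[a]\sm S)-r_a\bigr),
\]
which is the stated expression.

3. By Part 2, $\loss(\set{a})=u_a\bigl(2s_a-2u(N[a])+u_a-r_a\bigr)$.
Since $u_a\le u(N[a])$, this is at most
\[
u_a(2s_a-r_a)=\frac{x_a}{\ell}\,r_a(2s_a-r_a)\le\frac{x_as_a^2}{\ell}.
\]
The second claim follows from $u_a\le r_a$.
\end{proof}

\runningtitle{The rounding procedure}
Algorithm~\ref{alg:round} maintains a set $A$ of accepted requests, a set $L\subseteq X$ of \emph{live} requests, and a vector $u\ge0$ that vanishes outside $L$.
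To \emph{discard} a request is to remove it from $L$ and set its coordinate of $u$ to zero.
Put
\[
\eta=\frac{1}{4(1-12/t)}\le\frac12 .
\]
A nonempty independent set $P\subseteq L$ is \emph{cheap} if
\begin{equation}\label{eq:cheap}
\loss(N[P]\cap L)+\Delta_A(P)\le\eta\,w(P).
\end{equation}

\begin{algorithm}[htbp]
\caption{\textsc{RoundOrCut}}\label{alg:round}
\begin{algorithmic}[1]
\Require A plain instance and a fractional solution $x$.
\Ensure A feasible set $U$, or a cut for $x$.
\State Construct the tests of Lemma~\ref{lem:tests}.
\State $A\gets\emptyset$, $L\gets X$, and $u_a\gets s_ax_a/(M+\ell)$ for all $a$.
\While{$L\ne\emptyset$}
  \State For each $a\in L$ in turn: if $g_a>0$, raise $u_a$ until $g_a=0$.\label{ln:raise}
  \State Let $p$ be a live request of maximum weight, and let $\sigma\gets s_p$.
  \If{some $a\in L$ has $\Delta_A(a)>w_a/(8t)$}
    \State Discard one such $a$.\label{ln:expensive}
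  \ElsIf{$u(N[p])>\sigma$}
    \State Discard $p$.\label{ln:crowded}
  \Else
    \State Find a cheap set $P$ or a cut, by Lemma~\ref{lem:search}. If a cut is found, \Return it.\label{ln:search}
    \State $A\gets A\cup P$, and discard all of $N[P]\cap L$.\label{ln:accept}
  \EndIf
\EndWhile
\State \Return the set $U$ of members of $A$ that do not fail in $A$.
\end{algorithmic}
\end{algorithm}

The set $A$ is always independent, and $L$ is disjoint from $N[A]$.
We also always have $r_a\le s_a$: this is true initially, and just after $u_a$ is raised we have $r_a=s_a-u(N[a])$.
Raising a coordinate increases none of the values $g_b$, so one pass in Line~\ref{ln:raise} makes $g_a\le0$ for all live $a$.
Thus, whenever Line~\ref{ln:search} is reached, $u(N[p])\le\sigma$ and every $a\in L$ satisfies
\begin{equation}\label{eq:state}
g_a\le0,\qquad r_a\le s_a\le\sigma,\qquad\Delta_A(a)\le\frac{\sigma^2}{8t}.
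\end{equation}

\begin{lemma}\label{lem:search}
Whenever Line~\ref{ln:search} is reached, a cheap set or a cut for $x$ can be found by at most $t$ enumerations of sets of at most $t^{2t}$ requests.
\end{lemma}
\begin{proof}
Put $h_i=(1/4+i/t)\sigma$.
We construct nonempty independent sets $P_0,P_1,\ldots\subseteq L$ with $\abs{P_i}\le t^{2i}$.
We start with $P_0=\set{p}$, and for $i\ge1$ we maintain
\begin{equation}\label{eq:inv}
u(N[P_i])+\frac4\sigma\Delta_A(P_i)\le\sum_{a\in P_i}\Bigl(s_a-h_i+\frac{3\sigma}{t}\Bigr).
\end{equation}
Given $P_i$, let $S=N[P_i]\cap L$, so that $u(S)=u(N[P_i])$.
There are two cases.

\medskip\noindent\emph{Case 1: $\loss(S)\le h_iu(S)$.}
We show that $P_i$ is cheap.
If $i=0$, then $u(S)\le\sigma$, and the left side of \eqref{eq:cheap} is at most $\sigma^2/4+\sigma^2/(8t)\le\eta w_p$.
If $i\ge1$, we use $\sigma\le4h_i$ and \eqref{eq:inv} to get
\[
\loss(S)+\Delta_A(P_i)\le h_i\Bigl(u(S)+\frac4\sigma\Delta_A(P_i)\Bigr)
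\le\sum_{a\in P_i}h_i\Bigl(s_a-\Bigl(1-\frac{12}{t}\Bigr)h_i\Bigr)\le\eta\sum_{a\in P_i}s_a^2 .
\]
The last step is the inequality $h(s-\beta h)\le s^2/(4\beta)$, which holds for all $\beta>0$.

\medskip\noindent\emph{Case 2: $\loss(S)>h_iu(S)$.}
For $a\in S$ put $c_a=s_a-u(N[a]\sm S)$.
By Lemma~\ref{lem:potential}(2) and $g_a\le0$,
\begin{equation}\label{eq:positive}
\sum_{a\in S}u_a(c_a-h_i)>0 .
\end{equation}
Since $c_a\le\sigma$, this forces $h_i<\sigma$.
So this case occurs only for $i<t$.
We enumerate the independent sets $Q\subseteq S$ with $\abs{Q}\le t^2\abs{P_i}$, and look for one that satisfies
\begin{equation}\label{eq:next}
\sum_{a\in Q}\Bigl(c_a-h_i+\frac{2\sigma}{t}\Bigr)-\frac4\sigma\Delta_A(Q)>u(S).
\end{equation}

Suppose that there is such a set $Q$.
It is nonempty, because $u(S)\ge0$.
Moreover,
\[
u(N[Q])\le u(S)+\sum_{a\in Q}u(N[a]\sm S)=u(S)+\sum_{a\in Q}(s_a-c_a).
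\]
Together with \eqref{eq:next} and $h_{i+1}=h_i+\sigma/t$, this gives \eqref{eq:inv} for $P_{i+1}=Q$, and we continue with this set.

Suppose that there is no such set.
For $a\in S$ put
\[
\pi_a=\frac{t\,u_a}{\sigma x_a}=\frac{r_a}{\sigma m}\le\frac1m .
\]
We claim that the following inequality in the variables $z_a$ is a cut for $x$:
\begin{equation}\label{eq:cut}
\sum_{a\in S}\pi_a\Bigl(c_a-h_i+\frac{\sigma}{t}\Bigr)z_a\le u(S).
\end{equation}
At $z=x$ its left side equals $\frac t\sigma\sum_{a\in S}u_a(c_a-h_i)+u(S)$, so $x$ violates it by \eqref{eq:positive}.

Now let $O$ be any feasible set.
The set $O\cap S$ is feasible and disjoint from $A$.
By \eqref{eq:claw} its size is at most $M\abs{P_i}\le K$.
Apply Lemma~\ref{lem:penalty}(4) to $O\cap S$.
Every outcome $Q$ is an independent subset of $S$ of size at most $M\abs{P_i}/m=t^2\abs{P_i}$, and therefore does not satisfy \eqref{eq:next}.
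Taking expectations gives
\[
\sum_{a\in O\cap S}\pi_a\Bigl(c_a-h_i+\frac{2\sigma}{t}-\frac8\sigma\Delta_A(a)\Bigr)\le u(S).
\]
By \eqref{eq:state} we have $8\Delta_A(a)/\sigma\le\sigma/t$.
So the incidence vector of $O$ satisfies \eqref{eq:cut}.
\end{proof}

\begin{lemma}\label{lem:round}
For fixed $t$, Algorithm~\ref{alg:round} runs in time polynomial in $M$ and the length of its input.
It returns either a cut for $x$ or a feasible set $U$ with
\[
w(U)\ge\Bigl(1-\frac{14}{t}\Bigr)\frac{4\,(w\cdot x)}{M}.
\]
\end{lemma}
\begin{proof}
Every completed iteration discards a request, so there are at most $n$ iterations and at most $n^2$ raises.
A raise sets $u_a$ to $\bigl(s_a-u(N[a]\sm\set{a})\bigr)\,x_a/(x_a+\ell)$.
It multiplies a common denominator of all the $u_b$ and $s_b$ by the denominator of $x_a/(x_a+\ell)$.
Since $0\le u_a\le s_a$, the vector $u$ always has polynomial encoding length.
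The exponents in the penalty have absolute value at most $n+K$, and $K\le2Mt^{2t}$.
Hence all computations can be carried out exactly in polynomial time.

Suppose that no cut is returned, and let $A$ be the final set of accepted requests.
The set $U$ is independent, so it respects the unit capacities.
No member of $U$ fails in $A$, and hence none fails in $U\subseteq A$.
By Lemma~\ref{lem:tests}(3), $U$ is feasible.

The potential starts at a value of at least $(w\cdot x)/(M+\ell)$ and ends at $0$.
We bound its decreases.
\begin{itemize}
\item Line~\ref{ln:raise} does not decrease $\Phi$, because a coordinate is raised only while its partial derivative is positive.
Line~\ref{ln:crowded} does not decrease $\Phi$, by Lemma~\ref{lem:potential}(3).
\item A request $a$ discarded in Line~\ref{ln:expensive} is never accepted.
By the monotonicity in Lemma~\ref{lem:penalty}(3), it satisfies $w_a<8t\Delta_A(a)$ for the final set $A$ as well.
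By Lemmas~\ref{lem:potential}(3) and~\ref{lem:penalty}(3), the total decrease in this line is at most
\[
\frac{8t}{\ell}\sum_{a\notin A}x_a\Delta_A(a)\le\frac{88\gamma}{m}\Psi(A)\le\frac12\Psi(A).
\]
\item Sum \eqref{eq:cheap} over the executions of Line~\ref{ln:accept}.
The increments of the penalty telescope, so the total decrease in this line is at most $\eta w(A)-\Psi(A)+\Psi(\emptyset)$.
\end{itemize}
Adding these bounds, and using $\eta\le1/2$ and Lemma~\ref{lem:penalty}(2), we obtain
\[
\frac{w\cdot x}{M+\ell}-\Psi(\emptyset)\le\eta w(A)-\frac12\Psi(A)\le\eta\bigl(w(A)-\Psi(A)\bigr)\le\eta w(U).
\]
Since $\ell=M/t$, Lemma~\ref{lem:penalty}(1) shows that the left side is at least $(1-2/t)(w\cdot x)/M$.
Finally, $(1-2/t)/\eta=4(1-2/t)(1-12/t)\ge4(1-14/t)$.
\end{proof}

We return to arbitrary instances, and prove the main result.

\begin{theorem}\label{thm:main}
For every fixed integer $t\ge32$ there is a deterministic polynomial-time algorithm for {\wstbl}, with $M$ part of the input, whose approximation ratio is at most
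\[
\Bigl(\frac14+\frac8t\Bigr)\max\set{M+t^2,\ 2\cdot10^7\,t^7}+1 .
\]
The degree of its running time is $O(t^{2t})$.
In particular, the following ratios are achievable in deterministic polynomial time, with absolute constants in the $O(\cdot)$ terms:
\begin{enumerate}
\item $(1/4+\varepsilon)M+O(\varepsilon^{-7})$ for every fixed $\varepsilon\in(0,1)$, with $M$ part of the input;
\item $M/4+O(M^{6/7})$ for every fixed $M$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $M\le\abs{V(T)}$.
Let $\bar M$ be the least multiple of $t^2$ that is at least $\max\set{M,\,2\cdot10^7\,t^7}$.
It also bounds the number of leaves, it satisfies \eqref{eq:M}, and $\bar M\le\max\set{M+t^2,\,2\cdot10^7\,t^7}$.
We use the preceding lemmas with $\bar M$ in place of $M$.
By Lemma~\ref{lem:plain}, it suffices to achieve the ratio $(1/4+8/t)\bar M$ on plain instances.
We may assume that such an instance has $n\ge2$ requests.

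Its weights are positive integers.
So $s_a=\lfloor2t\sqrt{w_a}\rfloor/(2t)$ satisfies $(1-1/t)w_a\le s_a^2\le w_a$.
At the cost of a factor $1-1/t$, we replace each $w_a$ by $s_a^2$.
From now on $w$ and $\opt$ refer to the new weights.

Run the ellipsoid method with $\nu=t^{-n}/(2\,n!)$, and answer each query $x$ as follows.
If $x$ violates an inequality of \eqref{eq:lp}, write this inequality as $d\cdot z\le d_0$ and answer $d$.
Otherwise run Algorithm~\ref{alg:round} on $x$.
If it returns a cut $d\cdot z\le d_0$, answer $d$.
If it returns a feasible set, record the set and answer $d=-w$.
In all cases $d\ne0$.
At the end, output the heaviest recorded set.

Let $z^*$ be the incidence vector of an optimal solution, let $e_1,\dots,e_n$ be the unit vectors, and put
\[
Z=\Bigl(1-\frac1t\Bigr)z^*+\frac1t\operatorname{conv}\set{0,e_1,\dots,e_n}.
\]
This simplex has volume $2\nu$.
Each $z\in Z$ is a convex combination of incidence vectors of feasible sets, so it satisfies \eqref{eq:lp} and every cut.
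It also satisfies $w\cdot z\ge(1-1/t)\opt$.
Suppose that $w\cdot x<(1-1/t)\opt$ for every query $x$ at which a set is recorded.
Then all answers satisfy $d\cdot z\le d\cdot x$ for all $z\in Z$, and the volume of $Z$ is at most $\nu$, a contradiction.
So a set is recorded at some $x$ with $w\cdot x\ge(1-1/t)\opt$.
By Lemma~\ref{lem:round}, its weight is at least $(1-15/t)\cdot4\,\opt/\bar M$.

Including the loss from rounding the weights, the ratio on plain instances is at most
\[
\frac{\bar M}{4(1-16/t)}\le\Bigl(\frac14+\frac8t\Bigr)\bar M,
\]
where we used $t\ge32$.
The running time is dominated by the enumerations of Lemma~\ref{lem:search}.

For Part 1 take $t=\max\set{32,\lceil8/\varepsilon\rceil}$.
For Part 2 take $t=\lfloor(M/(2\cdot10^7))^{1/7}\rfloor$ if this number is at least $32$.
The ratio is then at most $M/4+8M/t+t^2+1=M/4+O(M^{6/7})$.
Otherwise take $t=32$; both $M$ and the ratio are then bounded by absolute constants.
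\end{proof}

The greedy algorithm of \cite{EKSZ} also handles inputs in \emph{compact form}.
There, each request $a$ has a multiplicity $d_a\ge1$ written in binary, and a solution may contain up to $d_a$ copies of it.
Our bounds extend to this setting.

\begin{theorem}\label{thm:compact}
For instances in compact form, the ratio of Theorem~\ref{thm:main}, increased by $2$, is achievable in deterministic polynomial time for every fixed $t\ge32$.
In particular, Parts 1 and 2 of that theorem hold for such instances.
\end{theorem}
\begin{proof}
Let $\alpha$ be the ratio of Theorem~\ref{thm:main}.
Bring the instance to normal form, let $n$ be the number of listed requests, and let $W$ be the largest weight.
Call a request \emph{heavy} if its weight is at least $W/n$, and \emph{light} otherwise.
Consider the linear program that maximizes $w\cdot x$ subject to \eqref{eq:lp}, with the bounds $x_a\le d_a$ in place of $x_a\le1$.
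We return the best of four feasible solutions:
\begin{itemize}
\item $U_1$ is an optimal solution of this program, rounded down;
\item $U_2$ is obtained in the same way from the light requests alone;
\item $U_3$ is one copy of a request of weight $W$;
\item $U_4$ is the output of Theorem~\ref{thm:main} on the instance with $\min\set{d_a,2n^2}$ copies of each heavy request $a$.
\end{itemize}
If $\opt\ge2nW$, then $w(U_1)\ge\opt-nW\ge\opt/2$.
Otherwise an optimal solution contains fewer than $2n^2$ copies of each heavy request, so its heavy part weighs at most $\alpha w(U_4)$.
Its light part weighs at most $w(U_2)+n\cdot W/n=w(U_2)+w(U_3)$.
In both cases the best of the four solutions has weight at least $\opt/(\alpha+2)$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conc}

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time approximation ratio for packing subtrees with at most $M$ non-root leaves in a capacitated tree is $(1/4+o(1))M$ as $M\to\infty$.
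To first order, unweighted stars with unit links are the hardest instances.
The depth of the network, the variation among the capacities and the weights affect only lower-order terms.

Several questions remain open.
1) Our bounds give no improvement for small $M$.
What is the best ratio for $M=3$ or $M=4$ with arbitrary capacities?
2) We have no reason to believe that the term $O(M^{6/7})$ is tight.
Is the best ratio within an additive constant of that of $M$-set packing?
3) Our algorithm relies on the ellipsoid method and on large enumerations.
Is there a combinatorial algorithm with a low-degree running time and ratio $cM$ for some $c<1$?

\end{document}
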